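\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{propo}{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Receptive profiles inducing the sub-Riemannian distance on a pinwheel surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the metric model of the visual cortex of Montobbio, Sarti and Citti, the distance between two cells is the $L^2$ distance between their receptive profiles. Their non-differential example, the graph of an orientation map with the restricted sub-Riemannian distance of $SE(2)$, arises as a limit and is not itself defined by profiles. We ask which profiles induce it. We construct one explicit family of localized filters, with two shape parameters besides position and orientation, which induces this distance up to constants on every compact subset of every $C^{1,1}$ surface. This covers $C^{1,1}$ orientation fields with non-degenerate pinwheels. One of the parameters is the curvature of the integral curves of the map. If this curvature is not constant, then no single mother filter induces the distance, and the least distortion with respect to the Riemannian approximation at wavelength $\lambda$ has order $\sqrt{\log(1/\lambda)}$. Curvature alone suffices on compact regions without pinwheels, and never at a non-degenerate pinwheel. We also show that compact subsets of $C^{1,1}$ surfaces in $SE(2)$ or in the first Heisenberg group embed bi-Lipschitzly in a Euclidean space of fixed dimension, whatever their characteristic points. The regularity $C^{1,1}$ is sharp.
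\end{abstract}

\maketitle

\section*{Introduction}

A simple cell of the primary visual cortex (V1) is commonly described by a linear filter $\psi\in L^2(\R^2)$, its \emph{receptive profile}. In the standard picture all profiles are rotated and translated copies of one mother filter, so that the cells are labeled by the group $SE(2)=\R^2\times S^1$. Following the contact model of Petitot and Tondut \cite{pt}, Citti and Sarti \cite{cs} described the lateral connections by a sub-Riemannian structure on this group. The cortex is however a two-dimensional sheet. It assigns one orientation $\Theta(\xi)$ to each position $\xi$, except at isolated \emph{pinwheels} where all orientations meet, and so its cells occupy only a surface in $SE(2)$.

Montobbio, Sarti and Citti \cite{msc} (see also \cite{mcs}) proposed to derive the geometry from the profiles, through the \emph{cortical distance} $\|\psi_p-\psi_q\|_{L^2}$. For Gabor filters of wavelength $\lambda$ and scale of order $\sqrt\lambda$, they found infinitesimally a Riemannian metric which tends to the sub-Riemannian one as $\lambda\to0$. As their example of a feature space with no differential structure, they took the graph of $\Theta$ with the restriction of the limiting Carnot--Carath\'eodory distance $d_0$. This distance is measured along paths that leave the graph. It is not the limit of the cortical distances of those Gabor filters, which tend to zero uniformly.

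This paper addresses the resulting question. \emph{Is the restriction of $d_0$ to a pinwheel surface equivalent to a cortical distance, and if so, to which features must the profiles be tuned?}

On an open subset of $SE(2)$ the answer to the first part would be negative, by the argument of Pansu and Semmes \cite{pansu,semmes}, extended to Hilbert targets in \cite{ck,ln}. Sharp quantitative forms of this obstruction are in \cite{ant,lafn}. For surfaces, the closest work is that of Chousionis, Li, Vellis and Zimmerman \cite{clvz} in the Heisenberg group. They embedded $C^{1,1}$ surfaces in $\R^4$ locally near non-characteristic points. In the presence of characteristic points they treated piecewise linear surfaces, surfaces of revolution and the saddle $z=xy/2$, and left the general case open. That case cannot be avoided here, since every non-degenerate pinwheel produces characteristic points. Moreover, an abstract embedding is built for one surface and has no relation to the action of $SE(2)$ on the retinal plane.

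Our main result (Theorem \ref{main}) is a single explicit bank of filters that works for all $C^{1,1}$ surfaces. The profile of a cell is obtained by rotating and translating a shape $\psi^\nu$, where $\nu$ is the horizontal part of the unit normal to the surface. The direction of $\nu$ records the curvature $\kappa$ of the integral curves of the orientation map. Its length fixes the frequency above which the profile is tuned to that curvature. The cortical distance is equivalent to $d_0$ on each compact piece of the surface, with constants depending on the piece. If the filters are cut off at wavelength $\lambda$, it is equivalent to the Riemannian approximation $d_\lambda$, uniformly in $\lambda$.

We then show that this tuning is needed. In any bank that induces $d_0$ on the graph of a $C^1$ map, and whose shapes vary in a locally Lipschitz way, each profile determines the curvature at its cell (Theorem \ref{read}). When $\kappa$ is not constant, the best single mother filter has distortion of order exactly $\sqrt{\log(1/\lambda)}$ (Theorem \ref{single}). At a non-degenerate pinwheel, shapes that depend on $\kappa$ alone do not suffice either (Theorem \ref{pin}). Curvature has been introduced as a cortical feature on perceptual and geometric grounds, for instance by Ben-Shahar and Zucker \cite{bz} and by Citti and Liontou \cite{cl}, and curvature-selective filters are simulated in \cite{mcs}. Here it is forced by the requirement that the metric and the sub-Riemannian models agree on the cortical sheet.

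In the last section the bank may depend on the surface in an arbitrary way. We prove that every compact subset of a $C^{1,1}$ surface embeds in a Euclidean space of fixed dimension (Theorem \ref{finite}), which settles the characteristic case of \cite{clvz} for compact surfaces. Under any weaker modulus of continuity for the derivative, there is a pinwheel on which no bank of filters induces $d_0$ (Theorem \ref{sharp}).

\section{Background}

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the surface and on the bounded set under consideration. They never depend on the parameter $\lambda\in[0,\frac12]$.

\subsection{Filters and the rototranslation group}

Let $R_\theta$ be the rotation by $\theta$, and put $n(\theta)=(\cos\theta,\sin\theta)$ and $\tau(\theta)=(-\sin\theta,\cos\theta)$. A point of $SE(2)$ is written $p=(\xi,\theta)$ with $\xi=(x,y)$, and the product is $(\xi,\theta)(\xi',\theta')=(\xi+R_\theta\xi',\theta+\theta')$. As in \cite{msc} we use the left-invariant frame
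\[
Y_1=\tau(\theta)\cdot\nabla_\xi,\qquad Y_2=\partial_\theta,\qquad Y_3=n(\theta)\cdot\nabla_\xi .
\]
It is orthonormal for the flat metric of $\R^2\times S^1$, whose distance we denote by $|p-q|$.

The group acts unitarily on complex-valued filters by $U(p)\psi(z)=\psi(R_{-\theta}(z-\xi))$. We use the unitary Fourier transform and polar frequency coordinates $\omega=k\,n(\phi)$. On the circle of radius $k$ the action becomes
\[
U_k(p)f(\phi)=e^{-ik\,n(\phi)\cdot\xi}f(\phi-\theta),\qquad f\in L^2(S^1),
\]
and the generators corresponding to $Y_1,Y_2,Y_3$ are
\[
A_1=-ik\sin\phi,\qquad A_2=-\partial_\phi,\qquad A_3=-ik\cos\phi .
\]
The same letters denote the generators of $U$, acting in the sense of distributions.

\subsection{The sub-Riemannian distance and its approximations}

For $0<\lambda\le\frac12$, let $d_\lambda$ be the Riemannian distance for which $Y_1,Y_2,\sqrt\lambda\,Y_3$ are orthonormal. Up to constants, this is the metric computed in \cite[\S2.3]{msc} for Gabor filters with $\sigma^2=A\lambda$. Let $d_0$ be the Carnot--Carath\'eodory distance of $Y_1,Y_2$. On subsets of $SE(2)$ we always use the restrictions of these distances.

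\begin{defi}
Let $\G\subseteq SE(2)$. The \emph{distortion} of a bank $\{\psi_p\}_{p\in\G}\subseteq L^2(\R^2)$ with respect to $d_\lambda$ is the infimum of $C/c$ over all $c,C>0$ such that
\[
c\,d_\lambda(p,q)\le\|\psi_p-\psi_q\|\le C\,d_\lambda(p,q)\qquad\forall p,q\in\G .
\]
The bank \emph{induces} $d_\lambda$ if such constants exist. The \emph{shape} of $\psi_p$ is $U(p)^{-1}\psi_p$.
\end{defi}

Given $p$ and $q$, we write throughout
\[
q=p\exp(v),\qquad v=v_1Y_1+v_2Y_2+v_3Y_3,\qquad |v_2|\le\pi,\qquad h=|v| .
\]
Since $\exp(v)=\big(\int_0^1R_{sv_2}(v_3,v_1)\,ds,\;v_2\big)$, such a $v$ exists, and
\begin{equation}\label{coords}
h\asymp|p-q|,\qquad v_3=n(\theta_p)\cdot(\xi_q-\xi_p)+O(h^2).
\end{equation}
Put $\mu_\lambda(t)=\min\{|t|^{1/2},\lambda^{-1/2}|t|\}$ and $\mu_0(t)=|t|^{1/2}$. These functions are increasing and concave in $|t|$, hence subadditive. We shall use the following standard estimate.

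\begin{propo}\label{box}
On bounded sets, $d_\lambda(p,q)\asymp h+\mu_\lambda(v_3)$.
\end{propo}

\begin{proof}
Let $p$ be the identity and $q=(x,y,\theta)$. By \eqref{coords} we may replace $v_3$ by $x$. A path from $p$ to $q$ of length $\ell$ has flat length at most $\ell$, and $|\sin\theta|\le\ell$ along it. If its velocity is $\sum u_jY_j$, then $\dot x=-u_1\sin\theta+u_3\cos\theta$. Hence $|x|\le\ell^2+\sqrt\lambda\,\ell$ and $\mu_\lambda(x)\le2\ell$. Conversely, $q=\exp(xY_3)\exp(yY_1)\exp(\theta Y_2)$. The first factor is at distance $O(|x|^{1/2})$ from the identity by the ball-box theorem \cite{nsw}, and at distance at most $\lambda^{-1/2}|x|$ when $\lambda>0$.
\end{proof}

\subsection{Orientation maps and their surfaces}

By a \emph{$C^{1,1}$ surface} we mean a set $\Sigma\subseteq SE(2)$ which, near each of its points, is the zero set of a function with Lipschitz, non-vanishing differential. If $N=\sum N_jY_j$ is a unit normal for the flat metric, the \emph{horizontal normal} is $\nu=(N_1,N_2)$. It lies in the closed unit disc $\D$ and is defined up to sign. Points where $\nu=0$ are called \emph{characteristic}.

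Consider the graph of a function $\theta=\Theta(\xi)$. We call \emph{leaves} the integral curves of the planar field $\tau(\Theta)$. They lift to horizontal curves in the graph. Their curvature and the horizontal normal are
\begin{equation}\label{graph}
\kappa=\tau(\Theta)\cdot\nabla\Theta,\qquad \nu=\frac{(-\kappa,1)}{\sqrt{1+|\nabla\Theta|^2}} .
\end{equation}

Maps with pinwheels are usually written $\Theta=\frac12\arg Z$, for an \emph{orientation field} $Z:\R^2\to\mathbb C$ of class at least $C^1$. A \emph{pinwheel} is a zero of $Z$, and it is \emph{non-degenerate} if $dZ$ is invertible there. The \emph{pinwheel surface}
\[
\Sigma_Z=\{(\xi,\theta)\;:\;Z(\xi)=|Z(\xi)|e^{2i\theta}\}
\]
consists of the graphs of the two branches of $\Theta$ and of a full circle above each pinwheel. It is contained in the zero set of $F=\im(e^{-2i\theta}Z)$. On that set $|\partial_\theta F|=2|Z|$, while $\nabla_\xi F\ne0$ above a non-degenerate pinwheel. Thus, if $Z$ is locally $C^{1,1}$ and its pinwheels are non-degenerate, the part of $\Sigma_Z$ above a compact region is a compact subset of a $C^{1,1}$ surface.

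Our construction uses only three properties of the horizontal normal.

\begin{defi}
Let $\G\subseteq SE(2)$ be compact. A field $\nu:\G\to\D$, defined up to sign, is \emph{admissible} if for all $p,q\in\G$
\begin{align}
\min_\pm|\nu(p)\pm\nu(q)|&\lesssim h,\label{a1}\\
|\nu(p)\cdot(v_1,v_2)|&\lesssim|v_3|+h^2,\label{a2}\\
|v_3|&\lesssim|\nu(p)|\,h+h^2.\label{a3}
\end{align}
\end{defi}

\begin{propo}\label{adm}
On a compact subset $\G$ of a $C^{1,1}$ surface, the horizontal normal is admissible. If $\G$ has no characteristic points, then $\nu/|\nu|$ is admissible too.
\end{propo}

\begin{proof}
The inequalities are trivial when $h$ is bounded below, so we may work with a local defining function $F$. The unit normal is locally Lipschitz, which gives \eqref{a1}. Expanding $F(p\exp(tv))$ at $t=0$, and using $F(p)=F(q)=0$, we get
\[
|\nu(p)\cdot(v_1,v_2)+N_3(p)v_3|\lesssim h^2 .
\]
This gives \eqref{a2}. It also gives \eqref{a3}, because $|v_3|\le|N_3||v_3|+|\nu|h$. If $\nu$ does not vanish, then $|\nu|$ is bounded below and the last claim follows.
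\end{proof}

\section{A bank of curvature-selective profiles}

By Proposition \ref{box}, a displacement by $t$ across the preferred orientation should change a profile by about $|t|^{1/2}$. The helix of von Neumann and Schoenberg \cite{vns} achieves this by superposing all frequencies with weight $k^{-2}dk$. The difficulty is that a displacement by $t$ along a leaf should change the profile only by $O(t)$. With the parabolic scaling of the Gabor filters above, each octave contributes equally to the derivative along the leaf, and the sum diverges. We therefore make the wave fronts follow the leaf more and more closely as the frequency grows. This has to happen slowly, since the curvature changes from cell to cell.

\subsection{Angular profiles}

For $w\in\mathbb C$ with $b=\im w>0$, let
\[
F_w(\phi)=c(b)\,e^{iw(1-\cos\phi)},
\]
where $c(b)>0$ is chosen so that $\|F_w\|_{L^2(S^1)}=1$. For imaginary $w$ these are the minimal uncertainty states of $SE(2)$, used in \cite{bcss} to model cortical activity maps. Allowing $w$ to be complex is the complex source point device of Gaussian optics \cite{des}.

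We have $|F_w|=c(b)e^{-b(1-\cos\phi)}$ and $1-\cos\phi\asymp\phi^2$ on $[-\pi,\pi]$. Comparison with Gaussian integrals for $b\ge1$, and trivial bounds for $b\le1$, give
\begin{equation}\label{moments}
c(b)\asymp(1+b)^{1/4},\qquad \|(1-\cos\phi)^{j/2}F_w\|\le C_j\,b^{-j/2}\quad(j\ge0).
\end{equation}
In particular $\|\sin\phi\,F_w\|\lesssim b^{-1/2}$. The differential of a normalized vector $G/\|G\|$ has norm at most $\|dG\|/\|G\|$, so we also get
\begin{equation}\label{dw}
\|\nabla_wF_w\|\lesssim 1/b .
\end{equation}

For an angle $\gamma$ and $0<m\le1$, define
\[
\zeta=\zeta(\gamma,m)=\frac PQ,\qquad P=\sin\gamma+im\cos\gamma,\qquad Q=\cos\gamma-im\sin\gamma .
\]
Then $\zeta$ is $\pi$-periodic in $\gamma$, both $|P|$ and $|Q|$ lie in $[m,1]$, and a direct computation gives
\begin{equation}\label{zeta}
\im\zeta=\frac m{|Q|^2},\qquad\partial_\gamma\zeta=\frac{1-m^2}{Q^2},\qquad\partial_m\zeta=\frac i{Q^2}.
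\end{equation}

\begin{propo}\label{angular}
Let $k>0$, $f=F_{k\zeta(\gamma,m)}$ and $v_\perp=v_1\cos\gamma+v_2\sin\gamma$. Then, with an absolute constant,
\[
\|U_k(\exp v)f-e^{-ikv_3}f\|^2\lesssim\Big(km+\frac1{m^2}\Big)h^2+\min\Big\{1,\frac{k\,v_\perp^2}m\Big\}.
\]
\end{propo}

\begin{proof}
Let $B$ be the generator of the unitary group $t\mapsto e^{ikv_3t}U_k(\exp tv)$. The left side is at most $\min\{4,\|Bf\|^2\}$, and
\[
Bf=-ik(v_1+v_2\zeta)\sin\phi\;f+ikv_3(1-\cos\phi)f .
\]
By \eqref{moments} with $b=k\im\zeta$,
\[
\|Bf\|^2\lesssim k\,\frac{|v_1+v_2\zeta|^2}{\im\zeta}+\frac{v_3^2}{(\im\zeta)^2}.
\]
Put $v_\parallel=-v_1\sin\gamma+v_2\cos\gamma$. Then $v_1+v_2\zeta=(v_\perp+imv_\parallel)/Q$, so the first term equals $kv_\perp^2/m+kmv_\parallel^2$. The second is at most $h^2/m^2$, since $\im\zeta\ge m$.
\end{proof}

\subsection{The filters}

Fix a smooth function $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Fix also a filter $\psi_*$ of norm one such that $\hat\psi_*$ is smooth and real, and its support is a closed disc contained in $\{0<|\omega|<1\}$.

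\begin{defi}\label{bank}
Let $\nu=\rho(\cos\gamma,\sin\gamma)\in\D$ and $\lambda\in[0,\frac12]$. For $k\rho^2\ge1$ put
\[
m=(k\rho^2)^{-1/3},\qquad a(k)=\frac1{\sqrt\pi}\,\chi(k\rho^2)\big(1-\chi(\lambda k)\big),\qquad
\hat\varphi^\nu_\lambda(k,\phi)=\frac{a(k)}{k^{3/2}}\,F_{k\zeta(\gamma,m)}(\phi),
\]
and let $a$ and $\hat\varphi_\lambda^\nu$ vanish for $k\rho^2<1$. The shapes of our bank are
\[
\psi^\nu_\lambda=\varphi^\nu_\lambda+l_\nu\,\psi_*,\qquad l_\nu=\big(1-\|\varphi^\nu_\lambda\|^2\big)^{1/2}.
\]
\end{defi}

Here $\|\varphi^\nu_\lambda\|^2=\int a^2k^{-2}dk\le\rho^2/\pi$. The two summands have frequencies in $\{k\ge1\}$ and in $\{k<1\}$ respectively, so $\|\psi_\lambda^\nu\|=1$. Also $\psi_\lambda^{-\nu}=\psi_\lambda^\nu$, and $\psi^\nu_\lambda$ is a Schwartz function when $\lambda>0$.

\begin{rem}
The factor $e^{-ik\zeta\cos\phi}$ describes a circular wave centered at the complex point $(\zeta,0)$. If $\nu$ is given by \eqref{graph} with $\kappa\ne0$, then $\zeta\to-1/\kappa$ as $k\to\infty$. In the frame of the cell, $(-1/\kappa,0)$ is the center of curvature of the leaf. Bent atoms that are more elongated than parabolic ones are also used, to detect the curvature of edges, in \cite{bend}.
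\end{rem}

\begin{propo}\label{shapes}
The following hold uniformly in $\lambda$.
\begin{enumerate}[(i)]
\item The maps $\nu\mapsto\varphi^\nu_\lambda\in L^2(\R^2)$ and $\nu\mapsto l_\nu$ are Lipschitz on $\D$.
\item Each $\psi_\lambda^\nu$ is smooth away from the origin, and all its derivatives decay faster than any power of $|z|$, uniformly in $\nu$.
\end{enumerate}
\end{propo}

\begin{proof}
(i) For fixed $(k,\phi)$, the function $\hat\varphi_\lambda^\nu$ is smooth in $\nu$. From \eqref{zeta} and $|\partial_\rho m|\le m/\rho$ we get $|\nabla_\nu\zeta|\le2\im\zeta/(m\rho)$. Hence \eqref{dw} gives $\|\nabla_\nu F_{k\zeta}\|\lesssim1/(m\rho)$. Since also $|\nabla_\nu a|\lesssim1/\rho$,
\[
\|\nabla_\nu\varphi_\lambda^\nu\|^2\lesssim\int_{\rho^{-2}}^\infty\frac{dk}{m^2\rho^2k^2}=\int_1^\infty s^{-4/3}ds=3 .
\]
The claim on $l_\nu$ follows because $l_\nu^2\ge1-1/\pi$.

(ii) On the support of $a$ we have $k\ge1$ and $1/m\le k^{1/3}$. For $w=k\zeta$ and $b=\im w$, formula \eqref{zeta} gives
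\[
|w|\le k^{4/3},\qquad |w|\le k^{1/3}b,\qquad |w|^2\le k^{4/3}b .
\]
The operator $k\partial_k$ acts on $\zeta$ as $-\frac13m\partial_m$. We have $m\partial_m\zeta=im/Q^2$ and $|(m\partial_m)^jQ|\le|Q|$, so $|(k\partial_k)^j\zeta|\lesssim\im\zeta$ for $j\ge1$. Therefore $|(k\partial_k)^jw|\lesssim|w|$ and $|(k\partial_k)^jb|\lesssim b$. Put $X=b(1-\cos\phi)$. Differentiating $c^{-2}=\int e^{-2X}d\phi$ and using \eqref{moments}, we obtain $|(k\partial_k)^jc|\lesssim c\lesssim k^{1/3}$.

By the three bounds on $w$, any derivative of order $j\ge1$ of $w(1-\cos\phi)$ with respect to $k\partial_k$ and $\partial_\phi$ is $O(k^{2j/3}(1+X))$. The powers of $X$ are absorbed by $e^{-X}$, so the corresponding derivative of $F_w$ is $O(k^{1/3+2j/3})$. The functions $(k\partial_k)^ja$ are bounded. In Cartesian coordinates this yields
\[
|\partial^\beta_\omega\hat\varphi^\nu_\lambda|\le C_\beta\,k^{-7/6-|\beta|/3}.
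\]
Thus $\partial_\omega^\beta(\omega^\alpha\hat\varphi_\lambda^\nu)$ is bounded in $L^1$ when $|\beta|\ge3|\alpha|+3$, and then $z^\beta\partial^\alpha\varphi^\nu_\lambda$ is continuous and uniformly bounded.
\end{proof}

\subsection{The induced distance}

\begin{theo}\label{main}
Let $\nu$ be an admissible field on a compact set $\G\subseteq SE(2)$, and let $\psi_p=U(p)\psi_\lambda^{\nu(p)}$. There is a constant $C$, independent of $\lambda\in[0,\frac12]$, such that
\[
C^{-1}d_\lambda(p,q)\le\|\psi_p-\psi_q\|_{L^2(\R^2)}\le C\,d_\lambda(p,q)\qquad\forall p,q\in\G .
\]
This applies, with $\nu$ the horizontal normal, to every compact subset of a $C^{1,1}$ surface. In particular it applies to compact subsets of $\Sigma_Z$, when $Z$ is locally $C^{1,1}$ with non-degenerate pinwheels.
\end{theo}

\begin{proof}
Fix $p,q\in\G$ and put $\delta=h+\mu_\lambda(v_3)$, so that $\delta\asymp d_\lambda(p,q)$. Write $\nu=\nu(p)$ and $\rho=|\nu|$, and choose the sign of $\nu'=\nu(q)$ so that $|\nu-\nu'|\lesssim h$. Splitting the frequencies at $k=1$, we have $\|\psi_p-\psi_q\|^2=L^2+H^2$, where
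\[
L=\|l_\nu U(p)\psi_*-l_{\nu'}U(q)\psi_*\|,\qquad H=\|U(\exp v)\varphi_\lambda^{\nu'}-\varphi_\lambda^\nu\| .
\]

\smallskip\noindent\textbf{Low frequencies.}
The map $p\mapsto U(p)\psi_*$ is smooth. It is injective: if $U(\xi,\theta)\psi_*=\psi_*$, the support of $\hat\psi_*$ forces $\theta=0$, and then $e^{-i\omega\cdot\xi}=1$ on a disc, so $\xi=0$. It is an immersion: if $\sum u_jA_j\hat\psi_*=0$ with $u_j$ real, the real part gives $u_2=0$ and the imaginary part gives $u_1=u_3=0$. Hence it is bi-Lipschitz for the flat distance on compact sets. Since
\[
L^2=(l_\nu-l_{\nu'})^2+l_\nu l_{\nu'}\|U(p)\psi_*-U(q)\psi_*\|^2,
\]
Proposition \ref{shapes}(i) gives $L\asymp h$.

\smallskip\noindent\textbf{The main term.}
Define
\[
I_\lambda(t)=\frac1\pi\int_0^\infty\big(1-\chi(\lambda k)\big)^2|e^{-ikt}-1|^2\frac{dk}{k^2},\qquad
M^2=\int_0^\infty a(k)^2|e^{-ikv_3}-1|^2\frac{dk}{k^2}.
\]
We have $I_0(t)=|t|$ and $I_\lambda(t)\asymp\mu_\lambda(t)^2$. Indeed, the upper bound follows from $I_\lambda\le I_0$ and $|e^{-ikt}-1|\le k|t|$, and the lower bound by integrating over $k\le\min\{1/\lambda,1/|t|\}$. The two integrands above, with $t=v_3$, differ only for $k\le2/\rho^2$. Therefore
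\begin{equation}\label{deficit}
0\le I_\lambda(v_3)-M^2\le\min\{|v_3|,\,v_3^2/\rho^2\}\lesssim h^2 .
\end{equation}
The last step is \eqref{a3}, which gives $|v_3|\lesssim h^2$ if $\rho\le h$, and $|v_3|\lesssim\rho h$ otherwise. When $\rho=0$, the minimum is read as $|v_3|$.

\smallskip\noindent\textbf{The error term.}
By Proposition \ref{shapes}(i), replacing $\nu'$ by $\nu$ changes $H$ by $O(h)$. Hence $|H-M|\lesssim h+E$, where $E=0$ if $\rho=0$, and otherwise
\[
E^2=\int_0^\infty a(k)^2\,\|U_k(\exp v)F_{k\zeta}-e^{-ikv_3}F_{k\zeta}\|^2\,\frac{dk}{k^2}.
\]
We apply Proposition \ref{angular}. Its first term contributes at most a multiple of
\[
h^2\int_{\rho^{-2}}^\infty\Big(km+\frac1{m^2}\Big)\frac{dk}{k^2}=(3+3\rho^2)h^2 .
\]
For the second term put $T=|v_3|+h^2$. By \eqref{a2} we have $\rho|v_\perp|\lesssim T$. Moreover $|v_\perp|\le h$, and $1/m\le\rho\sqrt k$ when $k\rho^2\ge1$. So $kv_\perp^2/m\lesssim k^{3/2}hT$, and this term contributes at most a multiple of
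\[
\int_0^{2/\lambda}\min\{1,k^{3/2}hT\}\frac{dk}{k^2}\lesssim\min\big\{(hT)^{2/3},\;\lambda^{-1/2}hT\big\},
\]
where the second entry is omitted for $\lambda=0$. By subadditivity $\mu_\lambda(T)\le\delta$, so either $T\le\delta^2$ or $\lambda^{-1/2}T\le\delta$. As $h\le\delta$, in both cases $E^2\lesssim h^{2/3}\delta^{4/3}$.

\smallskip\noindent\textbf{Conclusion.}
Together with \eqref{deficit}, this proves
\[
\big|H-I_\lambda(v_3)^{1/2}\big|\lesssim h^{1/3}\delta^{2/3}.
\]
It follows that $H\lesssim\delta$ and that $\delta\lesssim H+h^{1/3}\delta^{2/3}$. By Young's inequality the latter gives $\delta\lesssim H+h$. Since $L\asymp h$, we conclude that $L+H\asymp\delta$.
\end{proof}

On a compact piece of a $C^{1,1}$ graph there are no characteristic points. By Proposition \ref{adm} and \eqref{graph}, the theorem then applies also to the field
\begin{equation}\label{unit}
\frac\nu{|\nu|}=\frac{(-\kappa,1)}{\sqrt{1+\kappa^2}} .
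\end{equation}
Thus position, orientation and curvature suffice away from pinwheels.

\section{The features that are needed}

\subsection{Reading the curvature from a profile}

Let $\Theta$ be of class $C^1$ on an open set $\Omega$, and write $p_\xi=(\xi,\Theta(\xi))$. We test a filter $\psi\in L^2$ along two curves issuing from a point $\xi\in\Omega$.

The first is a leaf $\sigma(t)$ with $\sigma(0)=\xi$, which exists by Peano's theorem. Its lift is a horizontal $C^1$ curve with initial velocity $Y_1+\kappa(\xi)Y_2$, so $d_\lambda(p_{\sigma(t)},p_\xi)\lesssim t$. The quotients $t^{-1}\big(U(p_\xi^{-1}p_{\sigma(t)})\psi-\psi\big)$ converge in distributions to $(A_1+\kappa(\xi)A_2)\psi$. Hence
\begin{equation}\label{along}
\|(A_1+\kappa(\xi)A_2)\psi\|\le\liminf_{t\to0^+}\frac1t\,\|U(p_{\sigma(t)})\psi-U(p_\xi)\psi\| .
\end{equation}

The second is the segment $\xi_t=\xi+t\,n(\Theta(\xi))$, for $0\le t\le t_0$, where $t_0\le1$ is so small that the segment lies in $\Omega$. Here
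\begin{equation}\label{across}
p_{\xi_t}=p_\xi\exp(tY_3)\exp(s_tY_2)\quad\text{with }|s_t|\lesssim t,\qquad d_\lambda(p_{\xi_t},p_\xi)\gtrsim\mu_\lambda(t).
\end{equation}
The next estimate is a version, for the representation $U$, of the vertical versus horizontal inequalities of \cite{ant,lafn}. Its proof is the commutator argument behind the uncertainty principle, compare \cite{bcss}.

\begin{propo}\label{uncert}
If $\psi$, $A_1\psi$ and $A_2\psi$ belong to $L^2(\R^2)$, then
\[
\int_0^{t_0}\|U(p_{\xi_t})\psi-U(p_\xi)\psi\|^2\,\frac{dt}{t^2}\lesssim\|A_1\psi\|^2+\|A_2\psi\|^2,
\]
with a constant independent of $\psi$.
\end{propo}

\begin{proof}
For almost every $k$, the function $f=\hat\psi(k,\cdot)$ lies in $H^1(S^1)$. Writing $1=\cos2\phi+2\sin^2\phi$ and integrating the first term by parts, we get
\[
\|f\|^2\le2\|f\sin\phi\|\,\|f'\|+2\|f\sin\phi\|^2=\frac2k\|A_1f\|\,\|A_2f\|+\frac2{k^2}\|A_1f\|^2 .
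\]
Hence $\int\min\{k,k^2\}|\hat\psi|^2d\omega\lesssim\|A_1\psi\|^2+\|A_2\psi\|^2$. On the other hand,
\[
\int_0^1|e^{-itk\cos\phi}-1|^2\,\frac{dt}{t^2}\le\min\{\pi k,k^2\}.
\]
By Plancherel's theorem, $\int_0^1\|U(\exp tY_3)\psi-\psi\|^2t^{-2}dt$ satisfies the required bound. The remaining factor in \eqref{across} moves $\psi$ by at most $|s_t|\,\|A_2\psi\|$.
\end{proof}

\begin{theo}\label{read}
Let $\Theta\in C^1(\Omega)$, and let $\{U(p_\xi)S_\xi\}_{\xi\in\Omega}$ be a bank that induces $d_0$ on the graph of $\Theta$. Assume that $\xi\mapsto S_\xi\in L^2(\R^2)$ is locally Lipschitz for the Euclidean distance. Then, for every $\xi\in\Omega$, the curvature $\kappa(\xi)$ is the unique real number $s$ such that $(A_1+sA_2)S_\xi\in L^2(\R^2)$.
\end{theo}

\begin{proof}
Fix $\xi$ and put $\psi=S_\xi$. For $\xi'$ near $\xi$, replacing $S_{\xi'}$ by $\psi$ changes the profile at $\xi'$ by $O(|\xi'-\xi|)$. So the right side of \eqref{along} is finite, and $s=\kappa(\xi)$ has the stated property. If a second number had it, then $A_1\psi$ and $A_2\psi$ would both be in $L^2$. But \eqref{across} gives
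\[
\sqrt t\lesssim\|U(p_{\xi_t})\psi-U(p_\xi)\psi\|+t .
\]
Proposition \ref{uncert} would then imply that $\int_0^{t_0}dt/t$ is finite.
\end{proof}

By Proposition \ref{shapes}(i), the bank of Theorem \ref{main} satisfies this Lipschitz assumption on $C^{1,1}$ graphs.

\subsection{The case of a single mother filter}

\begin{theo}\label{single}
Let $\Theta$ be of class $C^1$ near a closed disc, and let $\G$ be its graph over that disc. Let $D_\lambda$ be the infimum, over all $\psi\in L^2(\R^2)$, of the distortion of $\{U(p)\psi\}_{p\in\G}$ with respect to $d_\lambda$.
\begin{enumerate}[(i)]
\item If $\kappa$ is constant on the disc and $\Theta$ is $C^{1,1}$, then $D_\lambda$ is bounded on $[0,\frac12]$.
\item If $\kappa$ is not constant on the disc, then $D_0=\infty$, and $D_\lambda\asymp\sqrt{\log(1/\lambda)}$ for $0<\lambda\le\frac12$.
\end{enumerate}
\end{theo}

\begin{proof}
In case (i) the field \eqref{unit} is constant, and Theorem \ref{main} applies.

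In case (ii), suppose that $d_\lambda(p,q)\le\|U(p)\psi-U(q)\psi\|\le D\,d_\lambda(p,q)$ on $\G$. Applying \eqref{along} at two interior points with different curvatures, we get $\|A_1\psi\|+\|A_2\psi\|\lesssim D$. Proposition \ref{uncert} and \eqref{across}, on a segment inside the disc, give
\[
\int_0^{t_0}\mu_\lambda(t)^2\,\frac{dt}{t^2}\lesssim D^2 .
\]
The left side is infinite for $\lambda=0$, and is at least $\log(t_0/\lambda)$ otherwise. Since $D\ge1$, this proves the lower bounds.

For the upper bound, put $\ell=\sqrt{\log(1/\lambda)}$ and take $\psi=\ell\psi_*+\varphi$, where $\varphi$ is as in Definition \ref{bank} with $\rho=1$, but with $m$ replaced by $1$. We follow the proof of Theorem \ref{main}. Now $L\asymp\ell h$, and \eqref{deficit} holds because $\rho=1$. Proposition \ref{angular} gives $E^2\lesssim h^2\int_1^{2/\lambda}dk/k\lesssim\ell^2h^2$. Thus $|H-I_\lambda(v_3)^{1/2}|\lesssim\ell h$, and
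\[
\|U(p)\psi-U(q)\psi\|\asymp\ell h+\mu_\lambda(v_3).
\]
By Proposition \ref{box}, the distortion is $O(\ell)$.
\end{proof}

\begin{rem}
The Gabor filters of \cite{msc} with $\sigma^2=A\lambda$ have norm $\sqrt{\pi A\lambda}$, and they move with speed comparable to $1$ along a leaf. Their distortion on $\G$ is therefore at least of order $\lambda^{-1/2}$.
\end{rem}

\subsection{Pinwheels}

At a pinwheel the bank of Theorem \ref{main} uses the length of $\nu$ as well as its direction. Some information besides curvature is indeed necessary there.

\begin{theo}\label{pin}
Let $Z$ be of class $C^1$, with a non-degenerate pinwheel at the origin and no other zero in $\{|\xi|<r_0\}$. Let $\{S^s\}_{s\in\R}$ be any family in $L^2(\R^2)$. Then the bank $U(p)S^{\kappa(p)}$ does not induce $d_0$ on $\Sigma_Z\cap\{0<|\xi|<r_0\}$.
\end{theo}

\begin{proof}
Write $\xi=r\,n(\beta)$ with $\beta\in\R$. The function $Z/r$ extends continuously to $r=0$, with the non-zero value $dZ_0(n(\beta))$. Choose a continuous branch $\Theta(r,\beta)$ of half its argument, and put $\Theta_0=\Theta(0,\cdot)$. Since $dZ_0$ is invertible, $\Theta_0$ is analytic, $\Theta_0'$ does not vanish, and $\Theta_0(\beta+2\pi)=\Theta_0(\beta)\pm\pi$. From $\nabla\Theta=\frac12\im(\nabla Z/Z)$ we get $r\nabla\Theta\to\Theta_0'(\beta)\tau(\beta)$ as $r\to0$. Hence
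\[
r\,\kappa(r,\beta)\longrightarrow\Theta_0'(\beta)\cos\big(\Theta_0(\beta)-\beta\big).
\]
The limit is analytic and not identically zero, and it is multiplied by $-1$ when $\beta$ increases by $2\pi$. So it changes sign at an isolated zero $\beta_*$. For small $\varepsilon>0$, the curvature tends to $+\infty$ along one of the rays $\beta=\beta_*\pm\varepsilon$ and to $-\infty$ along the other. By the intermediate value theorem, for every $s\in\R$ there are points $p^s_j$ of the surface with
\[
\kappa(p^s_j)=s,\qquad p_j^s\longrightarrow p_*=\big(0,\Theta_0(\beta_*)\big).
\]
Suppose that the bank induces $d_0$. Since $d_0(p_j^s,p_j^{0})\to0$ and $U$ is strongly continuous, we obtain $U(p_*)S^s=U(p_*)S^{0}$ for all $s$. Thus the bank has a single mother filter. As $\kappa$ is not locally constant, this contradicts Theorem \ref{single}(ii) on a small disc.
\end{proof}

The tangent plane at $p_*$ is spanned by $\partial_\theta$ and $n(\beta_*)=\pm\tau(\Theta_0(\beta_*))$, so $p_*$ is a characteristic point.

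\section{Arbitrary banks of filters}

\subsection{Finite-dimensional banks}

If the bank is allowed to depend on the whole surface, its profiles can be taken in the span of a fixed number of filters. The local step is the flow box argument of \cite{clvz}. We carry it out at the scale $\rho=|\nu|$, on which its constants are uniform. Beyond that scale the flat distance already suffices, since Proposition \ref{box} and \eqref{a3} give
\begin{equation}\label{far}
d_0(p,q)\lesssim|p-q|+\big(\rho(p)\,|p-q|\big)^{1/2}.
\end{equation}
In this subsection $\G$ is a compact subset of a $C^{1,1}$ surface $\Sigma$, and balls refer to the flat distance.

\begin{propo}\label{flow}
There is $\varepsilon>0$ with the following property. For every $p_0\in\G$ with $\rho_0=\rho(p_0)>0$, there is a real function $u$ on $\G\cap B(p_0,\varepsilon\rho_0)$ such that $u(p_0)=0$ and
\[
d_0(p,q)\asymp|p-q|+|u(p)-u(q)|^{1/2}
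\]
on that set, with constants independent of $p_0$.
\end{propo}

\begin{proof}
In a ball of fixed radius around $p_0$, the surface is a graph $\sigma(s,t)$ over its tangent plane, with uniform $C^{1,1}$ bounds. Take $(s,t)$ orthonormal and centered at $p_0$, with the $s$-axis horizontal at $p_0$. The pullback of the contact form is
\[
\sigma^*(\cos\theta\,dx+\sin\theta\,dy)=a_1\,ds+a_2\,dt ,
\]
where $a_1,a_2$ are uniformly Lipschitz, $a_1(0)=0$, and $a_2(0)=\rho_0$ after a choice of orientation. For a small fixed $c$, on the square $W=[-c\rho_0,c\rho_0]^2$ we have $|a_1|\le\rho_0/8$ and $\rho_0/2\le a_2\le2\rho_0$.

The solutions of $dt/ds=-a_1/a_2$ give horizontal curves. On $W$ the right side is bounded by $1/4$ and has Lipschitz constant $O(1/\rho_0)$. So the solution through a point of $\frac12W$ is unique, and it stays in $W$ for $|s|\le c\rho_0/2$. Define $u$ at that point as $\rho_0$ times the value of the solution at $s=0$.

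Let $p=\sigma(s,t)$ and $q=\sigma(s',t')$ lie over $\frac12W$, and let $q'=\sigma(s,t'')$ lie on the solution through $q$. Then $d_0(q,q')\lesssim|p-q|$ and $|t''-t|\lesssim|p-q|$. Gronwall's inequality, applied in both directions, gives $|u(p)-u(q)|\asymp\rho_0|t''-t|$. By \eqref{coords}, the pair $(p,q')$ has $v_3=a_2(s,t)(t''-t)+O(|t''-t|^2)$. Hence, by Proposition \ref{box},
\[
d_0(p,q)\asymp|p-q|+d_0(p,q')\asymp|p-q|+\big(\rho_0|t''-t|\big)^{1/2}.\qedhere
\]
\end{proof}

We join these charts by coloring a covering of Whitney type, a method due to Assouad \cite{assouad} and used in this form by Seo \cite{seo}.

\begin{theo}\label{finite}
There is an absolute constant $N$ such that every compact subset of a $C^{1,1}$ surface in $SE(2)$, or in the first Heisenberg group, admits a bi-Lipschitz embedding into $\R^N$ for the restricted Carnot--Carath\'eodory distance.
\end{theo}

\begin{proof}
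Decrease $\varepsilon$ so that $r=\varepsilon\rho$ is $\frac1{10}$-Lipschitz on $\G$ and at most $\frac1{10}$. Take a maximal family of points $p_i\in\G$ with $r_i=r(p_i)>0$ such that the balls $B(p_i,r_i/10)$ are disjoint. By maximality, the balls $B(p_i,r_i/4)$ cover $\G\cap\{\rho>0\}$. Put $B_i=B(p_i,r_i)$. If $B_i$ meets $B_j$, then $\frac9{11}\le r_j/r_i\le\frac{11}9$. A comparison of volumes shows that each $B_i$ meets fewer than $N_0$ others, for an absolute constant $N_0$. So the indices split into classes $J_1,\dots,J_{N_0}$, each consisting of disjoint balls.

Fix $\Phi:\R\to\R^3$ with $\Phi(0)=0$ and $|\Phi(s)-\Phi(t)|\asymp|s-t|^{1/2}$, see \cite{assouad} and \cite[\S2]{clvz}. Let $u_i$ be given by Proposition \ref{flow} at $p_i$. Let $\eta_i$ be a $2/r_i$-Lipschitz function with values in $[0,1]$, equal to $1$ on $B(p_i,r_i/2)$ and to $0$ outside $B_i$. Define
\[
\Psi_j=\sum_{i\in J_j}\eta_i\,\Phi(u_i),\qquad\Psi=(\xi,\cos\theta,\sin\theta,\Psi_1,\dots,\Psi_{N_0}).
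\]
On $\G\cap B_i$ we have $|\Phi(u_i)|\lesssim d_0(\cdot,p_i)\lesssim r_i$, by \eqref{far}. Hence the functions $\eta_i\Phi(u_i)$, extended by zero, are uniformly Lipschitz on $(\G,d_0)$. At most two of them contribute to $\Psi_j(p)-\Psi_j(q)$, so $\Psi$ is Lipschitz.

Conversely, the first four coordinates give $|\Psi(p)-\Psi(q)|\gtrsim|p-q|$. Suppose that $p\in B(p_i,r_i/4)$ and $|p-q|<r_i/4$ for some $i\in J_j$. Then $\Psi_j=\Phi(u_i)$ at both points, and Proposition \ref{flow} gives $|\Psi(p)-\Psi(q)|\gtrsim d_0(p,q)$. If there is no such $i$, then $\rho(p)\lesssim|p-q|$, and \eqref{far} gives the same conclusion.

Finally, in the coordinates $s=\xi\cdot\tau(\theta)$, $z=\xi\cdot n(\theta)$ and $\theta$, the contact form is $dz-s\,d\theta$. Thus $\R^2\times(-\pi,\pi)$ is contactomorphic to a neighborhood of the origin in the Heisenberg group. A smooth contactomorphism is bi-Lipschitz on compact sets for the Carnot--Carath\'eodory distances, and a dilation moves any compact set into this neighborhood.
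\end{proof}

\subsection{A pinwheel that no bank induces}

In \cite[\S3.3]{msc} the orientation map is only assumed to be $C^1$ outside a discrete set. In that class our question can have a negative answer. We use the following theorem from \cite{ck,ln}: no non-empty open subset of the Heisenberg group admits a bi-Lipschitz embedding into a Hilbert space.

\begin{theo}\label{sharp}
Let $\varpi:(0,\infty)\to(0,\infty)$ be non-decreasing, with $\varpi(t)/t\to\infty$ as $t\to0$. There is a $C^1$ field $Z$, whose only zero is a non-degenerate pinwheel at the origin, such that:
\begin{enumerate}[(i)]
\item $|dZ(\xi)-dZ(\xi')|\le\varpi(|\xi-\xi'|)$ for all $\xi\ne\xi'$;
\item for every $r>0$, no bank of filters induces $d_0$ on $\Sigma_Z\cap\{0<|\xi|<r\}$.
\end{enumerate}
In particular, $Z$ can be chosen of class $C^{1,\alpha}$ for all $\alpha<1$.
\end{theo}

\begin{proof}
Let $\eta$ be smooth, compactly supported in $(1,4)$ and equal to $1$ on $[2,3]$. Put
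\[
g_j(y)=r_j^2\,\eta(y/r_j)\sin(jy/r_j),\qquad g=\sum_{j\ge1}g_j,\qquad Z(x,y)=y+i\big(x-g(y)\big),
\]
where $r_0=1$ and $0<r_j\le r_{j-1}/4$. If $|y-y'|=t$, then $|g_j'(y)-g_j'(y')|\le C\min\{j^2t,jr_j\}$. Choose $t_j$ such that $Cj^2t\le2^{-j}\varpi(t)$ for $t\le t_j$, and then $r_j$ such that $Cjr_j\le2^{-j}\varpi(t_j)$. This gives (i). The only zero of $Z$ is the origin, and $dZ$ is invertible everywhere.

The surface $\Sigma_Z$ contains all points with $y>0$, $|\theta|<\pi/4$ and $x=g(y)+y\tan2\theta$. Consider the open set
\[
O=\{(X,Y,T)\;:\;2<Y<3,\ |T|<1,\ |X-2YT|<1\}.
\]
For $P=(X,Y,T)\in O$ and $j$ large, choose $y_j\in(2,3)$ with $y_j\to Y$ and $\sin(jy_j)=X-2YT$. Let $p_j(P)$ be the point of $\Sigma_Z$ with $y=r_jy_j$ and $\theta=r_jT$. Its first coordinate satisfies $x/r_j^2\to X$. By \eqref{coords} and Proposition \ref{box}, all limit points of $r_j^{-1}d_0(p_j(P),p_j(P'))$ are comparable, with fixed constants, to
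\[
|Y'-Y|+|T'-T|+|X'-X+T(Y'-Y)|^{1/2}.
\]
This quantity is equivalent to the Carnot--Carath\'eodory distance of the Heisenberg group with contact form $dX+T\,dY$.

Suppose that a bank $\{\psi_p\}$ induces $d_0$ on the set in (ii), and fix $P_0\in O$. For each $P\in O$ the sequence $r_j^{-1}(\psi_{p_j(P)}-\psi_{p_j(P_0)})$ is defined for large $j$ and is bounded. It determines an element of the ultrapower of $L^2(\R^2)$ along a free ultrafilter, which is a Hilbert space. We obtain a bi-Lipschitz embedding of $O$ into that space, a contradiction. For the last assertion, take $\varpi(t)=t\log(e+1/t)$.
\end{proof}

\subsection{Discussion}

On compact regions, the pinwheel surface of a $C^{1,1}$ field with non-degenerate zeros is thus a cortical metric space in the sense of \cite{msc}, up to constants. The profiles can be chosen by one rule that involves only the point and the tangent plane of the surface. They span many octaves, and we do not claim that they fit recorded cells. We have not tried to optimize the dimension $N$ in Theorem \ref{finite}, which must be at least $4$ by \cite{clvz}.

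Our results concern the distance, and not the diffusion associated with it in \cite{msc}. By Proposition \ref{flow} we have $|u(p)-u(q)|\lesssim d_0(p,q)^2$, so $u$ is constant along every $d_0$-Lipschitz curve in its domain. Nearby points on different local leaves are therefore not joined within the surface by the quasi-geodesics that Sturm's Measure Contraction Property \cite{sturm} requires, in addition to the measure estimate considered in \cite[\S3.3]{msc}. For this reason we draw no conclusion about heat kernels at $\lambda=0$.

\end{document}
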